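# Nearly Tight Bounds for Finding All Pure Equilibria in Games of Strategic Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine, up to logarithmic factors, how many payoff evaluations are needed in the worst case to find all pure-strategy Nash equilibria of a game of strategic complements played on grids of side $K$. The number of players $n$ and the dimensions of the grids are held fixed. With one-dimensional strategies the answer is $\Theta(K^{n-1})$. If in addition preferences are strict and $n\ge3$, it lies between $\Omega(K^{n-2})$ and $O(K^{n-2}\log K)$. The algorithms are deterministic, and the lower bounds hold for randomized algorithms.

*Date:* January 2027. *JEL Classification:* C63, C72.

## 1. Introduction

I give algorithms that list the pure-strategy equilibria of a game of strategic complementarities (GSC), and I prove that their worst-case number of payoff evaluations is nearly optimal.

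The model is that of Echenique (2007). There are $n\geq 2$ players, and player $i$ chooses from $\{1,\dots,K\}^{d_i}$. The numbers $n,d_1,\dots,d_n$ are fixed while $K$ grows, as happens when one refines the discretization of a continuous game. Write

$$D=d_1+\dots+d_n,\qquad \delta=\min\{d_1,\dots,d_n\},\qquad \Delta=\max\{2,d_1,\dots,d_n\}.$$

Echenique's main result, his Theorem 7, says that his algorithm finds all equilibria. It gives no bound on the work required, and on some games the algorithm visits all $K^D$ strategy profiles. For two players with one-dimensional strategies and strict preferences, his Theorem 10 gives the bound $O(K^2)$.

I prove the following bounds on the number of payoff evaluations.

| Class of games | Sufficient | Necessary |
|---|---|---|
| All GSC | $O(K^{D-\delta}\log^{\delta-1}K)$, Theorem 5 | $\Omega(K^{D-\delta})$, Theorem 8 |
| GSC with strict preferences, $D\ge3$ | $O(K^{D-\Delta}\log^{\Delta-1}K)$, Theorem 11 | $\Omega(K^{D-\Delta})$, Theorem 12 |

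Three aspects of these results deserve mention.

1. The exponent of $K$ is exact in both rows. In the first row the bounds agree up to a constant as soon as one player has one-dimensional strategies. For two such players the answer is $\Theta(K)$, with or without ties.
2. Ties are costly. For three players with one-dimensional strategies and strict preferences, all equilibria can be found in $O(K\log K)$ time. If ties are allowed, order $K^2$ evaluations are needed.
3. The lower bounds do not come from the length of the output. They apply to deciding whether a game has two equilibria or three.

The closest later work is by Müller (2023). He gives a depth-first relative of Echenique's algorithm, with better space and delay guarantees for monotone maps that move every point weakly up, or every point weakly down. As he notes, the time guarantees do not extend to general monotone maps. He also shows that detecting a third fixed point of a black-box monotone map takes a number of queries proportional to the width of the lattice, which here is of order $K^{D-1}$. That bound does not transfer to games, because a player's best response cannot depend on her own strategy. Indeed, Theorem 11 goes below it, although it counts single payoffs and not whole best responses.

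Much more is known about finding one equilibrium. Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020) relate that problem to finding a Tarski fixed point, and Chen, Gao, Li, and Yannakakis (2026) find such a point in quasipolynomial time. Dang, Qi, and Ye (2020) determine the cost of testing whether a monotone map has a unique fixed point. These results do not bound the cost of listing all equilibria.

I borrow several tools. Best responses along a chain are computed with the matrix-searching algorithm of Aggarwal, Klawe, Moran, Shor, and Wilber (1987), extended to higher dimensions in the manner of Aggarwal and Park (1988). For one-dimensional strategies, the evaluation count in Theorem 5 is a fairly direct consequence of matrix searching. The idea of hiding a fixed point in an antichain is taken from Müller. The main new ingredients are the three-player search in Section 7.1 and the games constructed for the lower bounds.

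Section 2 sets up the model and the tools. Section 3 describes the ideas informally. Section 4 gives the algorithm for general GSC, and Section 5 applies it to an example. Section 6 proves the corresponding lower bound. Section 7 treats strict preferences.

## 2. Preliminary Definitions and Results

### 2.1. Basic definitions and notation

Let $[K]=\{1,\dots,K\}$, with $K\ge2$. Vectors are ordered coordinatewise, and $x\wedge x'$ and $x\vee x'$ are the coordinatewise minimum and maximum. I write $|x|$ for the sum of the coordinates of $x$, and $\#A$ for the cardinality of a set $A$. Logarithms are to base 2.

A *chain* is a totally ordered set. A *line* in a grid is obtained by varying one coordinate and fixing the others. A *box* is a set $X=\{x\in\mathbf Z^d:a\le x\le b\}$, where $a\le b$ are integer vectors. Its *length* is $L(X)=|b|-|a|$.

Boxes $X_1,X_2,\dots$ are *stacked* if $\sup X_k\le\inf X_{k+1}$ for every $k$. Stacked sub-boxes of $X$ have total length at most $L(X)$.

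### 2.2. The model

Player $i$ has strategy set $S_i=[K]^{d_i}$ and payoff $u_i:S\to\mathbf R$, where $S=\prod_iS_i$. Coordinate $l$ of $s_i$ is $s_{il}$. A player's least and greatest strategies are written $\mathbf 1$ and $\mathbf K$.

The game is a *GSC* if, for every $i$, the following implications hold, and also hold with both payoff inequalities strict.

- *Quasi-supermodularity.* For $x,x'\in S_i$ and $t\in S_{-i}$, if $u_i(x,t)\ge u_i(x\wedge x',t)$ then $u_i(x\vee x',t)\ge u_i(x',t)$.
- *Single crossing.* For $x\le x'$ and $t\le t'$, if $u_i(x',t)\ge u_i(x,t)$ then $u_i(x',t')\ge u_i(x,t')$.

These conditions hold in a *supermodular game*, one in which each $u_i$ is supermodular in $s_i$ and has increasing differences in $(s_i,s_{-i})$. Preferences are *strict* if every function $u_i(\cdot,t)$ is one-to-one. Equilibrium always means pure-strategy Nash equilibrium, and $\mathcal E$ is the set of equilibria.

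An algorithm knows $n$, the $d_i$ and $K$. It learns about the game through *evaluations*, each of which returns one number $u_i(s)$. Evaluations, comparisons and operations on indices take unit time. Constants in asymptotic notation may depend on $D$.

### 2.3. Auxiliary results

Let $X\subseteq\mathbf Z^d$ be a box. Call $f:X\times[M]\to\mathbf R$ *complementary* if, for all $x,x'\in X$ and $k\le k'$,

$$f(x,k)\ge f(x\wedge x',k)\ \Longrightarrow\ f(x\vee x',k')\ge f(x',k'),\tag{1}$$

and the same implication holds with both inequalities strict. I use three facts.

(F1) In a GSC, if $t_1\le\dots\le t_M$, then $f(x,k)=u_i(x,t_k)$ is complementary on every box in $S_i$. To see this, apply quasi-supermodularity and then single crossing.

(F2) Let $f$ be complementary, and let $(y_k)$ and $(\tau_k)$ be nondecreasing. Restrict $f(\cdot,\tau_k)$ to the slice $x_l=y_k$. The result is a complementary function of the other $d-1$ coordinates and $k$. This is (1) for points with $x_l=y_k$ and $x'_l=y_{k'}$.

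(F3) Reversing the orders of both $X$ and $[M]$ preserves complementarity. This follows by taking contrapositives and exchanging $x$ and $x'$.

For complementary $f$, let

$$H=\{(x,k):x\text{ maximizes }f(\cdot,k)\text{ on }X\}.$$

**Lemma 1** (Milgrom and Shannon, 1994). *The set $H$ is closed under $\wedge$ and $\vee$. Hence $f(\cdot,k)$ has a least maximizer $\underline x(k)$ and a greatest maximizer $\overline x(k)$, and both are nondecreasing in $k$.*

*Proof.* Let $(x,k),(x',k')\in H$ with $k\le k'$. By (1), $(x\vee x',k')\in H$. If $f(x,k)>f(x\wedge x',k)$, the strict form of (1) contradicts the optimality of $x'$. So $(x\wedge x',k)\in H$. $\square$

I write $\underline\beta_i(t)$ for player $i$'s least best response to $t$. It is nondecreasing in $t$.

**Lemma 2** (Aggarwal et al., 1987). *Let $A$ be a $p\times q$ matrix such that $A(k,x)<A(k,x')$ implies $A(k',x)<A(k',x')$ whenever $k<k'$ and $x<x'$. Given unit-time access to entries, the leftmost maximum of every row can be found in total time $O(p+q)$.*

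The next lemma follows the divide-and-conquer method of Aggarwal and Park (1988). I include a proof under the present ordinal assumptions.

**Lemma 3.** *Let $f$ be complementary and $L=L(X)$. The maximizers $\underline x(k)$ and $\overline x(k)$, for all $k\in[M]$, can be found in total time*

$$O\big((L+M)\log^{d-1}(L+M+1)\big).$$

*Proof.* By (F3) it suffices to find $\underline x$. For $d=1$, use Lemma 2. Let $d\ge2$ and argue by induction.

First consider a single $k$ and a sub-box of length $L'$. Slice the sub-box by its first coordinate. By (F2), with $\tau$ constant, and the inductive hypothesis, the least maximizers on all the slices can be found in time $O((L'+1)\log^{d-2}(L'+2))$. The least maximizer on the sub-box is the one found in the first slice that attains the highest value.

Now compute $\underline x(k_0)$ for the middle index $k_0$. By Lemma 1, the indices below $k_0$ can be handled recursively in the box from $\inf X$ to $\underline x(k_0)$. Those above $k_0$ can be handled in the box from $\underline x(k_0)$ to $\sup X$. At each depth of the recursion there are at most $M$ boxes, and they are stacked. So each depth costs $O((L+M)\log^{d-2}(L+2))$. There are $O(\log(M+1))$ depths. $\square$

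With ties, the extreme maximizers do not determine $H$. I describe $H$ by a short list of generators, in the spirit of Birkhoff (1937) and Topkis (1976).

Take $X=[K]^d$ and $M=K$. For $l\in[d]$ and $y\in[K]$, let

$$m_l(y)=\text{the least element of }\{(x,k)\in H:x_l=y\},$$

and leave $m_l(y)$ undefined if this set is empty. The *table* of $f$ consists of the functions $\underline x,m_1,\dots,m_d$.

**Lemma 4.**

*(a) A pair $(x,k)$ belongs to $H$ if and only if $\underline x(k)\le x$ and, for every $l$, $m_l(x_l)$ is defined and $m_l(x_l)\le(x,k)$.*

*(b) Each $m_l$ is nondecreasing on its domain.*

*(c) The table can be computed in time $O(K\log^{d-1}K)$.*

*Proof.* (a) The conditions are clearly necessary. If they hold, then $(x,k)$ is the join of $(\underline x(k),k)$ and the points $m_l(x_l)$. So it belongs to $H$ by Lemma 1.

(b) If $y<y'$, then $m_l(y)\wedge m_l(y')$ belongs to $H$ and has $l$th coordinate $y$. Hence it equals $m_l(y)$.

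(c) Compute $\underline x$ and $\overline x$ by Lemma 3, and fix $l$. If $y>\overline x(K)_l$, then $m_l(y)$ is undefined. Otherwise let $\tau(y)$ be the least $k$ with $\overline x(k)_l\ge y$. The function $\tau$ is nondecreasing and is found in one pass.

Suppose $(x,k)\in H$ and $x_l=y$. Then $k\ge\tau(y)$, and

$$\big(x\wedge\overline x(\tau(y)),\ \tau(y)\big)$$

is an element of $H$ with $l$th coordinate $y$. Let $\phi(y)$ be the least maximizer of $f(\cdot,\tau(y))$ on the slice $x_l=y$. It follows that $m_l(y)$ is defined exactly when

$$f(\phi(y),\tau(y))=f(\overline x(\tau(y)),\tau(y)),$$

and that in this case $m_l(y)=(\phi(y),\tau(y))$.

If $d=1$, then $\phi(y)=y$. If $d\ge2$, then (F2) and Lemma 3 give all the $\phi(y)$ in time $O(K\log^{d-2}K)$. $\square$

## 3. How it works

A best response to one profile of the opponents may take $K$ evaluations. By Lemma 4, all best responses to a whole line of $K$ profiles cost only logarithmic factors more. The algorithm for general GSC therefore cuts the opponents' profiles into lines and computes one table per line. It then reads the equilibria off the tables.

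With strict preferences, most best responses need never be computed. Consider three players with strategies in $[7]$ and payoffs

$$u_i(s)=-(4s_i-2s_j-2s_k+1)^2,\qquad\{i,j,k\}=\{1,2,3\}.$$

Each player's best response is the average of the other two strategies, rounded down. Fix $s_3=4$, and compute the best responses of players 1 and 2 only.

In an equilibrium with $s_3>4$, players 1 and 2 play at least what they would have played against $s_3=4$. So

$$s_1\ge\lfloor(s_2+4)/2\rfloor\quad\text{and}\quad s_2\ge\lfloor(s_1+4)/2\rfloor.$$

Thus $(s_1,s_2)$ is $(3,3)$ or lies in $\{4,\dots,7\}^2$. If $s_3<4$, the inequalities are reversed, and $(s_1,s_2)$ is $(4,4)$ or lies in $\{1,2,3\}^2$.

Apart from isolated points, we are left with stacked rectangles, and in each of them only half of player 3's strategies remain possible. This happens in every three-player GSC with one-dimensional strategies and strict preferences, although there may be many rectangles. Because they are stacked, repeating the step in all of them costs $O(K)$. After about $\log K$ rounds, only a chain of candidates remains.

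The lower bounds use games with many candidate equilibria, placed so that complementarity gives no link between one candidate and another. Each candidate may be spoiled by one hidden deviation, and finding that deviation takes order $K$ evaluations.

## 4. The Algorithm

Partition $S_{-1}$ into lines along which $s_{21}$ varies. For $j\ne1$, partition $S_{-j}$ into lines along which $s_{11}$ varies. By (F1), a player's payoff along each of her lines is complementary, so it has a table.

Given a profile $s$, let $(\underline x^i,m^i_1,\dots,m^i_{d_i})$ be the table of player $i$'s line through $s_{-i}$. Put $k_1=s_{21}$, and $k_j=s_{11}$ for $j\ne1$. Consider the conditions

$$\underline x^i(k_i)\le s_i,\tag{$A_i$}$$

$$m^i_l(s_{il})\text{ is defined and }m^i_l(s_{il})\le(s_i,k_i).\tag{$B_{il}$}$$

**Algorithm 1.** *Compute the tables of all players' lines. Then, for each line of $S$ along which $y=s_{11}$ varies, do the following.*

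1. *Find the set $I$ of values $y$ that satisfy all the conditions $(A_i)$ and $(B_{il})$ other than $(B_{11})$.*
2. *Go through the elements of $I$ that lie in the domain of $m^1_1$, in increasing order. Output the corresponding profiles as long as $(B_{11})$ holds, and stop at its first failure.*

**Theorem 5.** *In every GSC, Algorithm 1 outputs exactly the set $\mathcal E$. It makes $O(K^{D-\delta}\log^{\delta-1}K)$ evaluations and can be implemented in time $O(K^{D-1}+\#\mathcal E)$.*

*Proof.* I prove correctness, then count evaluations, and then bound the remaining work.

*Step 1: correctness.* By Lemma 4(a), $s$ is an equilibrium if and only if all the conditions $(A_i)$ and $(B_{il})$ hold. Along a line of $S$ on which only $y=s_{11}$ varies, each player's table stays the same.

The first coordinate of $m^1_1(y)$ is $y$. So $(B_{11})$ asks that $m^1_1(y)$ be defined and that its other coordinates not exceed certain constants. By Lemma 4(b), this holds on an initial segment of the domain of $m^1_1$. Stopping at the first failure therefore loses no equilibrium.

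*Step 2: evaluations.* Payoffs are evaluated only to build the tables. Player $i$ has $K^{D-d_i-1}$ lines. By Lemma 4(c), her tables take time

$$O(K^{D-d_i}\log^{d_i-1}K)=O\!\left(K^{D-1}\Big(\frac{\log K}{K}\Big)^{d_i-1}\right).$$

This expression is largest when $d_i=\delta$, and it is always $O(K^{D-1})$.

*Step 3: time.* Fix a line of $S$. Each condition other than $(B_{11})$ either fails on the whole line or amounts to a one-sided bound on $y$. For $j\ne1$, condition $(A_j)$ gives an upper bound, because $\underline x^j$ is nondecreasing. The other conditions give lower bounds, which are entries of the tables. Hence $I$ is an interval.

With each table, store the following for all $l$ and all $v\in[K]$, whenever they exist: the largest $k$ with $\underline x(k)_l\le v$, and the least element of the domain of $m_1$ that is at least $v$. This takes $O(K)$ time per table. The endpoints of $I$ are then found in constant time, and so is each successive element in item 2. Each of the $K^{D-1}$ lines of $S$ thus costs a constant, plus a constant per equilibrium. $\square$

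## 5. Example

The following game is modeled on Echenique's Example 2. Let $u_i(s)=0$ if all of $i$'s opponents play $\mathbf K$, and let $u_i(s)=-|s_i|$ otherwise. The game is supermodular, and its only equilibria are the least and greatest profiles.

Echenique's algorithm raises one coordinate of a current profile by one. It then iterates least best responses among the strategies above the new profile. Here the least allowed strategy is always a best response, so the iteration never moves. The algorithm therefore visits all $K^D$ profiles.

Now apply Algorithm 1 with two players and $d_1=d_2=1$. Each player has one line, and both have the table

$$\underline x(k)=1\ \text{ for all }k,\qquad m_1(1)=(1,1),\qquad m_1(y)=(y,K)\ \text{ for }y\ge2.$$

On the line $s_2=1$ we get $I=[K]$. Condition $(B_{11})$ holds at $y=1$ and fails at $y=2$, so the output is $(1,1)$. On a line with $s_2>1$ we get $I=\{K\}$, and $(B_{11})$ holds only if $s_2=K$. The algorithm finds both equilibria in time $O(K)$.

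## 6. How fast can an algorithm be?

### 6.1. A search problem

Let $F$ and $Y$ be nonempty finite sets, and let $\sigma:F\to Y\cup\{\varnothing\}$ be unknown. Call $p\in F$ *blank* if $\sigma(p)=\varnothing$. A *question* $(p,y)$, with $y\in Y$, asks whether $\sigma(p)=y$. The next lemma is a version of the standard lower bound for evaluating an AND of ORs.

**Lemma 6.** *Suppose a randomized algorithm decides whether there is a blank, with error probability at most $1/3$ on every $\sigma$ with at most one blank. Then, for some $\sigma$ with no blank, it asks at least $\#F\cdot\#Y/18$ questions in expectation.*

*Proof.* Draw $\sigma$ uniformly from the maps $F\to Y$. Fix $p$, and obtain $\sigma'$ from $\sigma$ by making $p$ blank. Run the algorithm on $\sigma$ and on $\sigma'$ with the same random bits.

Let $(p,y_1),\dots,(p,y_r)$ be the distinct questions about $p$ in the run on $\sigma'$, in order. This list is independent of $\sigma(p)$. The two runs agree until the question $(p,\sigma(p))$ is asked, and their outputs differ with probability at least $1/3$. Hence $\mathbf E r\ge\#Y/3$.

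If $\sigma(p)=y_j$, the run on $\sigma$ asks at least $j$ questions about $p$. Its expected number of questions about $p$ is therefore at least

$$\frac{\mathbf E[1+\dots+r]}{\#Y}\ \ge\ \frac{(\mathbf Er)^2}{2\,\#Y}\ \ge\ \frac{\#Y}{18}.$$

Sum over $p$, and choose a $\sigma$ whose cost is at least the average. $\square$

### 6.2. Hiding deviations in payoffs

Fix a player $i$, a linear form $\lambda$ on $S_{-i}$ with positive integer coefficients, and an integer $c$. Let $F\subseteq S$ be such that

$$\lambda(p_{-i})=c\ \text{ for all }p\in F,\qquad\text{and}\qquad p\mapsto p_{-i}\text{ is one-to-one on }F.\tag{2}$$

Let $Y\subseteq[K]$ consist of numbers larger than $p_{i1}$ for every $p\in F$, and let $\sigma:F\to Y\cup\{\varnothing\}$. If $p$ is blank, put $b(p)=p_i$. Otherwise let $b(p)$ be $p_i$ with its first coordinate raised to $\sigma(p)$.

**Lemma 7.** *There is a payoff $u_i$ that is supermodular and one-to-one in $s_i$, has increasing differences, and whose best response to $t\in S_{-i}$ is*

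$$\begin{cases}\mathbf K&\text{if }\lambda(t)>c,\\ b(p)&\text{if }t=p_{-i}\text{ for some }p\in F,\\ \mathbf 1&\text{otherwise.}\end{cases}$$

*Each value of $u_i$ is determined by the answer to at most one question about $\sigma$.*

*Proof.* For $p\in F$, let

$$v(x,p_{-i})=\#\{l:x_l=p_{il}\}+\begin{cases}2&\text{if }x_1=\sigma(p),\\0&\text{otherwise.}\end{cases}$$

Let $v(x,t)=0$ for all other $t$. By (2), $v$ is well defined, and $0\le v\le D+2$. Let $\eta(x)=\sum_l(x_l-1)K^{-l}$. This function is one-to-one and increasing, with values in $[0,1)$. Define

$$u_i(x,t)=(2D+5)\,(\lambda(t)-c)\,|x|+v(x,t)-\eta(x).$$

The payoff is additively separable in the coordinates of $x$, so it is supermodular in $x$. It is one-to-one in $x$ because its first two terms are integers.

Let $x\le x'$ and $t\le t'$, with $x\ne x'$ and $t\ne t'$. Then $|x'|-|x|\ge1$ and $\lambda(t')-\lambda(t)\ge1$, so

$$[u_i(x',t')-u_i(x,t')]-[u_i(x',t)-u_i(x,t)]\ \ge\ (2D+5)-2(D+2)>0.$$

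This proves increasing differences.

If $t=p_{-i}$, the first term vanishes and the integer-valued function $v(\cdot,t)$ has the unique maximizer $b(p)$. Subtracting $\eta$ does not change the maximizer. For any other $t$ we have $v=0$. Then $u_i(\cdot,t)$ is strictly increasing if $\lambda(t)>c$, and strictly decreasing otherwise.

Finally, $u_i(x,t)$ depends on $\sigma$ only if $t=p_{-i}$ for some $p\in F$, and then only through the question $(p,x_1)$. $\square$

### 6.3. The lower bound

Say that a randomized algorithm *detects a third equilibrium* in a class of games if, on each game in the class with two or three equilibria, it reports the number of equilibria correctly with probability at least $2/3$. Any algorithm that lists all equilibria does this.

**Theorem 8.** *Fix $n\ge2$ and $d_1,\dots,d_n$. Any algorithm that detects a third equilibrium in supermodular games makes $\Omega(K^{D-\delta})$ evaluations in expectation on some supermodular game with exactly two equilibria.*

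*Proof.* Let $K\ge3$, and number the players so that $d_1=\delta$. By the pigeonhole principle, there is a set $T\subseteq\{2,\dots,K-1\}^{D-\delta}$ whose elements have a common coordinate sum $c$, with

$$\#T\ge\frac{(K-2)^{D-\delta}}{DK}.$$

Let $F$ consist of the profiles $p$ with $p_1=(2,\dots,2)$ and $p_{-1}\in T$. Let $Y=\{3,\dots,K\}$. Given $\sigma$, give player 1 the payoff of Lemma 7 with $\lambda(t)=|t|$. Give each player $j\ne1$ the payoff

$$u_j(s)=(|s_1|-2\delta)\,|s_j|.$$

The game is supermodular. Let $s$ be an equilibrium.

- If $|s_1|<2\delta$, all other players choose $\mathbf 1$, and then so does player 1.
- If $|s_1|>2\delta$, all other players choose $\mathbf K$, and then so does player 1.
- If $|s_1|=2\delta$, the other players are indifferent among all their strategies. By Lemma 7, $s_1$ is then a best response exactly when $s$ is a blank element of $F$.

So $\mathcal E$ consists of the least profile, the greatest profile, and the blanks. Each evaluation can be simulated with at most one question. Lemma 6 gives the bound $\#T\,(K-2)/18=\Omega(K^{D-\delta})$. $\square$

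## 7. Games with strict preferences

The games in Theorem 8 rely on indifference. I now show what can be gained without it. Let

$$\underline{\mathcal E}=\{s\in S:s_i=\underline\beta_i(s_{-i})\text{ for all }i\}.$$

In any GSC, $\underline{\mathcal E}$ is a set of equilibria that includes all strict equilibria. It equals $\mathcal E$ when best responses are unique, and in particular when preferences are strict.

### 7.1. Three players

Consider a three-player GSC with one-dimensional strategies, and write profiles as $(x,y,z)$. Let

$$N=\{(x,y,z):x=\underline\beta_1(y,z),\ y=\underline\beta_2(x,z)\}.$$

I shall compute a chain that contains the pair $(x,y)$ of every element of $N$.

It is known that equilibrium sets have extra order structure when there are few players (see Echenique, 2003). Bisection on one coordinate (Dang, Qi, and Ye, 2020) and level sets (Haslebacher and Lill, 2026) have been used to find a single fixed point. Here the bisection must retain all equilibria, so different parts of the plane keep different halves of player 3's strategies.

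Fix a box $B=I\times J\subseteq[K]^2$ and a strategy $z$. For $y\in J$, let $f(y)$ be the least maximizer of $u_1(\cdot,y,z)$ on $I$. For $x\in I$, let $g(x)$ be the least maximizer of $u_2(x,\cdot,z)$ on $J$. Both functions are nondecreasing. Define

$$P=\{(x,y)\in B:x\ge f(y),\ y\ge g(x)\},$$

$$Q=\{(x,y)\in B:x\le f(y),\ y\le g(x)\}.$$

**Lemma 9.**

*(a) Let $(x,y,z')\in N$ with $(x,y)\in B$. If $z'\ge z$ then $(x,y)\in P$, and if $z'\le z$ then $(x,y)\in Q$.*

*(b) In time $O(L(B)+1)$ one can compute at most $L(B)+1$ stacked sub-boxes of $B$, each labeled "high," "low" or "fixed," with the following properties. The fixed boxes are the single points of $P\cap Q$. The high boxes cover $P\setminus Q$, and the low boxes cover $Q\setminus P$.*

*Proof.* (a) Since $x=\underline\beta_1(y,z')$ lies in $I$, it is also the least maximizer of $u_1(\cdot,y,z')$ on $I$. By Lemma 1, $x\ge f(y)$ if $z'\ge z$, and $x\le f(y)$ if $z'\le z$. The same argument applies to $y$.

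(b) First, every $(x,y)\in P$ is comparable with every $(x',y')\in Q$. Indeed, $x<x'$ and $y>y'$ would give

$$x'\le f(y')\le f(y)\le x,$$

a contradiction. Likewise, $x>x'$ and $y<y'$ would give $y'\le g(x')\le g(x)\le y$.

Call $\{(x,y)\in B:x+y=\ell\}$ *level* $\ell$. There are $L(B)+1$ nonempty levels. Distinct points on a level are incomparable. So if both $P$ and $Q$ meet a level, they meet it in the same single point.

Discard the levels that meet neither set, and divide the remaining sequence of levels into blocks. A level that meets both sets is a fixed block by itself. A maximal run of levels that meet only $P$ is a high block. A maximal run of levels that meet only $Q$ is a low block. For each block, take the smallest box that contains its points of $P\cup Q$.

Of two consecutive blocks, one has all these points in $P$ and the other has all of them in $Q$. Each point of the earlier block is therefore comparable with each point of the later block. It lies on a lower level, so it is smaller. Hence the boxes are stacked.

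It remains to bound the time. Lemma 3 gives $f$ and $g$ in time $O(L(B)+1)$. On level $\ell$, the set $P$ is defined by

$$y+f(y)\le\ell\quad\text{and}\quad x+g(x)\le\ell,$$

and $Q$ by the reverse inequalities. The functions $y+f(y)$ and $x+g(x)$ are strictly increasing. So each inequality is a one-sided bound on $x$ or $y$, and this bound moves monotonically with $\ell$. Thus $P$ and $Q$ meet each level in a segment, and one pass through the levels finds the endpoints of all the segments. The endpoints determine the blocks and their boxes. $\square$

**Algorithm 2.** *For a box $B\subseteq[K]^2$ and an interval $Z\subseteq[K]$, the routine $\mathrm{Cover}(B,Z)$ is as follows.*

1. *If $Z$ is empty, stop. Otherwise, if $B$ is a single point, output that point and stop.*
2. *Let $z$ be a median of $Z$, and compute the boxes of Lemma 9(b).*
3. *Take these boxes $B'$ in increasing order. If $B'$ is fixed, output its point. If it is high, run $\mathrm{Cover}(B',\{z'\in Z:z'>z\})$. If it is low, run $\mathrm{Cover}(B',\{z'\in Z:z'<z\})$.*

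**Lemma 10.** *The call $\mathrm{Cover}([K]^2,[K])$ takes time $O(K\log K)$. It outputs a nondecreasing sequence that contains $(x,y)$ for every $(x,y,z')\in N$.*

*Proof.* I show by induction on $\#Z$ that $\mathrm{Cover}(B,Z)$ outputs a nondecreasing sequence in $B$, and that this sequence contains $(x,y)$ whenever $(x,y,z')\in N\cap(B\times Z)$. The cases in item 1 are clear. In the other cases, the sequence is nondecreasing because the boxes are stacked.

By Lemma 9(a), $(x,y)\in P\cup Q$. If $(x,y)\in P\cap Q$, it is output directly. If $(x,y)\in P\setminus Q$, then $z'>z$ and $(x,y)$ lies in a high box, so the recursive call outputs it. The case $Q\setminus P$ is symmetric.

The recursion has depth $O(\log K)$. The boxes at any one depth are stacked, so their lengths sum to at most $2(K-1)$. A call that reaches item 2 has $L(B)\ge1$ and costs $O(L(B))$, apart from its recursive calls. A call that stops in item 1 costs $O(1)$, which can be charged to its parent. Each depth therefore costs $O(K)$. $\square$

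### 7.2. Any number of players

Suppose $D\ge3$. Then either some $d_i$ is at least 2, or there are at least three players and all have one-dimensional strategies.

**Algorithm 3.** *Construct chains in $S$ by item 1 or item 2, whichever applies. Then do item 3.*

1. *If some $d_i\ge2$, number the players so that $d_1=\Delta$, and partition $S_{-1}$ into parallel lines. For each line, form the chain of profiles $(\underline\beta_1(t),t)$ with $t$ on the line.*
2. *If all $d_i=1$, fix in turn each profile $w$ of players $4,\dots,n$ (the empty profile if $n=3$). Run $\mathrm{Cover}([K]^2,[K])$ on the resulting three-player game, and delete repetitions. Extend each remaining pair $(x,y)$ to the profile $(x,y,\underline\beta_3(x,y,w),w)$.*
3. *Along each chain, compute $\underline\beta_i(s_{-i})$ for all $i$ and all $s$ in the chain. Output the profiles with $s_i=\underline\beta_i(s_{-i})$ for all $i$.*

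*Best responses along a line or chain are computed together, by Lemma 3.*

**Theorem 11.** *In every GSC with $D\ge3$, Algorithm 3 outputs exactly $\underline{\mathcal E}$, in time $O(K^{D-\Delta}\log^{\Delta-1}K)$. In particular, it finds all equilibria within this time if best responses are unique.*

*Proof.* The sets constructed are chains, by Lemma 10 and the monotonicity of least best responses. They cover $\underline{\mathcal E}$. This is immediate in item 1, and follows from Lemma 10 in item 2. So item 3 outputs exactly $\underline{\mathcal E}$.

In both cases there are $K^{D-\Delta-1}$ chains; note that in item 2 we have $D=n$ and $\Delta=2$. A chain in $S$ has at most $DK$ elements. By Lemmas 3 and 10, each chain is constructed and checked in time $O(K\log^{\Delta-1}K)$. $\square$

### 7.3. The lower bound

Without indifference, each player must have a unique best response at each candidate equilibrium. So I need a large set $F$ that satisfies (2) for all players at once.

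**Theorem 12.** *Fix $n\ge2$ and $d_1,\dots,d_n$, with $D\ge3$. Any algorithm that detects a third equilibrium in supermodular games with strict preferences makes $\Omega(K^{D-\Delta})$ evaluations in expectation on some such game with exactly two equilibria. For $D=2$ the same statement holds with $\Omega(K)$.*

*Proof.* I construct the candidates, then the game, and then identify its equilibria.

*Step 1: the candidates.* Put $a_{il}=2i+1$ if $l=2$, and $a_{il}=2i$ otherwise. Define $\Delta+1$ linear forms on $S$ by

$$\Phi_r(s)=\sum_{j,l}a_{jl}^{\,r}\,s_{jl}\quad(r=0,1,2),\qquad\quad\Phi_r(s)=\sum_{j:\,d_j\ge r}s_{jr}\quad(3\le r\le\Delta).$$

For each player $i$, let

$$\lambda_i=\Phi_2-(4i+1)\Phi_1+2i(2i+1)\Phi_0.$$

The coefficient of $s_{jl}$ in $\lambda_i$ is $(a_{jl}-2i)(a_{jl}-2i-1)$. It is zero if $j=i$, and an integer of at least 2 if $j\ne i$. So $\lambda_i$ is a form on $S_{-i}$ with positive integer coefficients.

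Let $W\ge2$ be the largest sum of coefficients of any $\lambda_i$. It does not depend on $K$. Put $R=\lfloor(K-1)/W\rfloor$, and take $K$ large enough that $R\ge2$.

Each $\Phi_r$ takes $O(K)$ values on $\{2,\dots,R\}^D$. By the pigeonhole principle, all the $\Phi_r$ are constant on some nonempty $F\subseteq\{2,\dots,R\}^D$ with

$$\#F=\Omega(K^{D-\Delta-1}).$$

Each $\lambda_i$ then takes a constant value $c_i$ on $F$, and

$$\lambda_i(\mathbf 1,\dots,\mathbf 1)<c_i\le WR<K.\tag{3}$$

Suppose $p,p'\in F$ and $p_{-i}=p'_{-i}$. For $3\le l\le d_i$, the form $\Phi_l$ gives $p_{il}=p'_{il}$. If $d_i\ge2$, the form $\Phi_1-2i\Phi_0$ gives $p_{i2}=p'_{i2}$. Then $\Phi_0$ gives $p_{i1}=p'_{i1}$. So $p=p'$, and (2) holds for every player.

*Step 2: the game.* Let $Y=\{R+1,\dots,K\}$, so that $\#Y\ge K/2$. Given $\sigma:F\to Y\cup\{\varnothing\}$, give each player $i$ the payoff of Lemma 7 for $\lambda_i$, $c_i$ and $F$. Use $\sigma$ for player 1. For the other players, use the map that makes every element of $F$ blank. The game is supermodular and has strict preferences.

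*Step 3: its equilibria.* By (3), the least and greatest profiles are equilibria. Let $s$ be any other equilibrium.

No player chooses $\mathbf K$ in $s$. For if player $j$ did, then $\lambda_i(s_{-i})\ge K>c_i$ for all $i\ne j$, and $s$ would be the greatest profile. Since $s$ is not the least profile, some player $i$ chooses neither $\mathbf 1$ nor $\mathbf K$.

By Lemma 7, $s_{-i}=p_{-i}$ for some $p\in F$. Moreover, either $s=p$, or else $i=1$ and $s$ is obtained from $p$ by raising $p_{11}$ to $\sigma(p)$. In the second case $\lambda_2(s_{-2})>c_2$, so player 2 chooses $\mathbf K$, which was excluded. Hence $s\in F$.

At a profile $p\in F$, every player other than player 1 is best responding. Player 1 is best responding exactly when $p$ is blank under $\sigma$. So $\mathcal E$ consists of the least profile, the greatest profile, and the blanks of $\sigma$.

Each evaluation can be simulated with at most one question, so Lemma 6 gives the bound $\#F\cdot K/36$. This is $\Omega(K^{D-\Delta})$. It is also $\Omega(K)$, since $F$ is nonempty. $\square$

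*Remark 13.* Two gaps remain. First, I do not know whether the logarithmic factors in Theorems 5 and 11 are necessary, even for three players with one-dimensional strategies and strict preferences. Second, when ties are allowed and $\delta\ge2$, Theorem 8 nearly matches the number of evaluations of Algorithm 1 but not its running time. When $\delta=1$, the worst-case running time $O(K^{D-1}+\#\mathcal E)$ is optimal as well.
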